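# Two Neighbours per Dimension: A Sharp Threshold for Recovering Random Spherical Embeddings of Moderate Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Local embedding methods for extreme multi-label learning keep only the inner products between each label vector and its $k$ nearest neighbours, and fit an $r$-dimensional embedding to them. This is a matrix completion problem in which the matrix selects its own observed entries.

This paper determines how many neighbours are needed when the $n$ hidden points are independent and uniform on the unit sphere of $\mathbb R^r$, with $\log^4 n\le r\le e^{o(\sqrt{\log n})}$. The threshold is $k=2r$. For fixed $\varepsilon>0$ and with probability tending to one, no method recovers the points from $k\le(2-\varepsilon)r$ neighbours. From $k\ge(2+\varepsilon)r$ neighbours, a single semidefinite program, maximum variance unfolding, recovers them exactly up to an orthogonal map. The convex program thus succeeds as soon as the observations outnumber the unknowns by any fixed factor.

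The objective of the program is essential. In the same model, for $k\le r\log n/100$, the observations are also fitted exactly by a Gram matrix with all eigenvalues at least $1/2$.

## 1 Introduction

The aim of this paper is to find the number of nearest neighbours at which local inner products start to determine an embedding, and to reach that number with an efficient algorithm.

Embedding methods for extreme multi-label learning replace long label vectors by short ones. Bhatia et al. [3] observed that real label matrices are far from low rank. Their X1 classifier, later called SLEEC, therefore asks the embedding to reproduce only the largest entries in each row of the label Gram matrix. They fit these entries by low-rank matrix completion and choose their number by validation. Their analysis bounds the excess risk of a pairwise loss. It leaves open whether the retained entries identify an embedding, and whether that embedding can be found.

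Standard completion theory [4, 10] does not answer these questions, because it samples entries independently of the matrix. It also leads one to expect that convex relaxation wastes data. Even with Gaussian measurements, nuclear norm minimization needs about three times as many measurements as a square matrix of small rank has parameters [1, 6].

The closest guarantees for value-dependent sampling rely on fully observed blocks. Javanmard and Montanari [12] recover random points in a cube of fixed dimension from short distances by semidefinite programming. Their radius corresponds to $e^{\Theta(r)}\log n$ neighbours. Liu et al. [14] prove uniqueness of the rank-$r$ completion for Gaussian factors with $r\le\frac12\log n$ when all positive entries are observed. With $O(r)$ neighbours in our range of dimensions, a typical point lies in no triangle, so there are no such blocks.

Other related work concerns the graph alone. The spectra of high-dimensional random geometric graphs are studied in [9, 15]. Peled and Peleg [17] show that, in a range of growing dimensions, Erdős–Rényi graphs become generically rigid at average degree twice the dimension. That result concerns local uniqueness on a graph independent of the points, and it gives no recovery algorithm.

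We analyse maximum variance unfolding, due to Weinberger and Saul [20]. Among all Gram matrices that fit the observations, it selects the one whose points are most spread out. We find that the dependence between the sampling pattern and the matrix helps this program. Nearest-neighbour inner products exceed typical ones by a factor of order $\sqrt{\log n}$. This factor makes a dual certificate positive definite on the relevant subspace, even when there are barely enough observations to construct the certificate.

Our contributions are for uniform points on the sphere with $\log^4n\le r\le e^{o(\sqrt{\log n})}$, as $n\to\infty$. First, we prove exact and stable recovery from $(2+\varepsilon)r$ neighbours. Second, we show that $(2-\varepsilon)r$ neighbours are insufficient for every method. Third, we show that positive semidefiniteness without the variance objective needs at least $r\log n/100$ neighbours. The third result also shows that full-rank label matrices can have exact low-dimensional local embeddings, which is the premise of [3].

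## 2 Method

Let $z_1,\dots,z_n$ be independent uniform points on $S^{r-1}$. Let $Z$ be the $n\times r$ matrix with these rows, and put $G=ZZ^\top$. The set $\Omega$ contains $(i,j)$ if $G_{ij}$ is among the $k$ largest off-diagonal entries of row $i$. The operator $P_\Omega$ sets all other entries to zero, and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

Throughout, $n\to\infty$ and $r=r(n)$ satisfies
$$r\ge\log^4n,\qquad \log r=o(\sqrt{\log n}).\tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one.

The learner sees $\Omega$ and $P_\Omega(G)$. In the setting of [3], this corresponds to unit label vectors $Y=[y_1,\dots,y_n]$ for which the $k$ largest off-diagonal entries in each row of $Y^\top Y$ have the same positions and values as in $G$.

### 2.1 Learning Embeddings

**Optimization.** For unit vectors with Gram matrix $M$, maximizing the variance is the same as minimizing $\mathbf 1^\top M\mathbf 1$. We therefore solve
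$$\min_{M\succeq0}\ \mathbf 1^\top M\mathbf 1\quad\text{subject to}\quad M_{ii}=1\ \text{ for all } i,\qquad P_\Omega(M)=P_\Omega(G),\tag{2}$$
and factor the solution. The program does not need to know $r$.

**Recovery Analysis.** Our main result is the following.

**Theorem 1.** *Fix $\varepsilon>0$, assume (1), and let $k\ge(2+\varepsilon)r$. W.h.p., every $M\succeq0$ with unit diagonal satisfies*
$$\frac{\|M-G\|_1}{n^2}\le r^{C_0}\left(\frac{\|P_\Omega(M-G)\|_1}{n}+\frac{\big(\mathbf 1^\top(M-G)\mathbf 1\big)_+}{n^2}\right),\tag{3}$$
*where $C_0$ is an absolute constant. In particular, $G$ is the unique solution of (2).*

The proof is in Appendix A. Inequality (3) also covers approximate solutions and noise. If the observations are accurate to within $\delta$ and the constraints on $\Omega$ are relaxed by $\delta$, the mean entrywise error is at most $2kr^{C_0}\delta$.

The constant $2$ cannot be improved. Most neighbour relations are mutual, so $\Omega$ holds about $nk/2$ distinct numbers, while $G$ has about $nr$ parameters.

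**Theorem 2.** *Fix $\varepsilon>0$, assume (1), and let $k\le(2-\varepsilon)r$. Every estimator based on $(\Omega,P_\Omega(G))$ returns $G$ with probability $o(1)$.*

### 2.2 The Role of the Objective

Dropping the rank constraint from the completion problem of [3] leaves a positive semidefinite feasibility problem. That problem needs more neighbours than (2) by an unbounded factor. Trace minimization cannot help, since the diagonal is fixed.

**Theorem 3.** *Assume (1) and let $k\le r\log n/100$. W.h.p., there is a matrix $M\succeq\frac12I$ with unit diagonal whose $k$ largest off-diagonal entries in each row have the same positions and values as those of $G$.*

Write this matrix as $M=Y^\top Y$. Every approximation of $Y$ of rank $o(n)$ has relative squared Frobenius error at least $\frac12-o(1)$. Yet if also $k\ge(2+\varepsilon)r$, program (2) applied to these real label vectors returns the hidden $r$-dimensional embedding. Theorems 2 and 3 are proved in Appendix B.

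The results are asymptotic, and the error terms in the proof decay slowly. They concern the embedding stage only. We make no claim for other distributions or for dimensions outside (1).

## Appendix A Recovery Analysis

We first fix notation. Rename $\varepsilon$ so that $k\ge(2+2\varepsilon)r$ and $\varepsilon\le\frac12$. Constants $c,C$ may depend on $\varepsilon$, and $n$ is large. Put $d=r-1$ and $\Lambda=\sqrt{\log n}\,\log r$, so that $\log^2r=o(\Lambda)$ and $\Lambda=o(\log n)$. A quantity is *negligible* if it is at most $e^{-c\Lambda}$. It remains negligible after multiplication by $r^{O(\log r)}$.

Let $\sigma$ be the uniform probability measure on the sphere. For independent $x,x'$ with law $\sigma$, the inner product $t=\langle x,x'\rangle$ has density proportional to $(1-t^2)^{(r-3)/2}$. We use the standard estimates
$$\Pr(t\ge u)\le e^{-ru^2/2},\qquad \Pr(t\ge u)\asymp \frac{e^{-ru^2/2}}{u\sqrt r}\quad\text{for }1\le u\sqrt r=O(\sqrt{\log n}).$$

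Choose $\tau$ with $n\Pr(t\ge\tau)=(2+\varepsilon)r$. Write $x\sim x'$ if $\tau\le t\le2\tau$, and let $p=\Pr(x\sim x')$. Then
$$np=(2+\varepsilon+o(1))r,\qquad r\tau^2=(2+o(1))\log n.$$
Let $A$ be the adjacency matrix of the relation $\sim$ on the sample. By Chernoff's bound, w.h.p. all degrees are at most $3r$ and every edge belongs to $\Omega$ in both directions.

Call $x,x'$ *nearly orthogonal* if $|t|\le r^{-1/2}\log n$. This fails with probability at most $2e^{-\frac12\log^2n}$. A common neighbour $y$ has $\langle y,x+x'\rangle\ge2\tau$. Hence nearly orthogonal points satisfy
$$\sigma\{y:y\sim x,\ y\sim x'\}\le e^{-r\tau^2/(1+t)}\le Cp^2\log n.\tag{4}$$

Averaging over points at inner product $t$ multiplies spherical harmonics of degree $\ell$ by the Gegenbauer polynomial $P_\ell(t)$. Laplace's formula states that $P_\ell(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^\ell$, where $\xi$ is a coordinate of a uniform point of $S^{d-1}$. Therefore
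$$|P_\ell(t)|\le C(|t|+r^{-1/2})^{\min(\ell,3)}.\tag{5}$$

For $x\sim x'$, write $x'=tx+s\,e_{xx'}$ with $s=\sqrt{1-t^2}$. Given $x$ and $t$, the *direction* $e_{xx'}$ is a uniform unit vector in $x^\perp$. On the sample we write $t_{ij},s_{ij},e_{ij}$.

A *field* $g$ assigns a vector $g_i\perp z_i$ to each point. Its *strain* on an edge is
$$(\mathcal Rg)_{ij}=\langle g_i,e_{ij}\rangle+\langle g_j,e_{ji}\rangle.$$
The same definitions apply to fields on the whole sphere. A *rotation field* $x\mapsto\Theta x$, with $\Theta$ skew-symmetric, has zero strain.

Let $M\succeq0$ have unit diagonal, and put $H=M-G$. Let $Q\succeq0$ be the compression of $M$ to the orthogonal complement of the columns of $Z$. There are vectors $h_i$ with
$$H_{ij}=\langle h_i,z_j\rangle+\langle h_j,z_i\rangle+Q_{ij}.\tag{6}$$
Since $H_{ii}=0$, we have $h_i=g_i-\frac12Q_{ii}z_i$ for a field $g$. Subtracting a rotation field from $g$ preserves (6). Define
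$$f_i=\frac{|g_i|}{\sqrt r}+\tau Q_{ii},\qquad \nu_i=\sum_{j\sim i}|H_{ij}|,$$
and note that $|h_i|\le\sqrt rf_i$.

**Proof of Theorem 1.** The proof has three steps, each of which holds w.h.p.

**Step 1 (Approximate certificate).** There are a symmetric matrix $W$ supported on edges with $|W_{ij}|\le r$, a diagonal matrix $\Delta$, and a set $U$ with $|U|/n$ negligible, such that $S=\Delta-W+p\mathbf 1\mathbf 1^\top$ satisfies:

- $v^\top Sv\ge|v|^2$ whenever $Z^\top v=0$;
- the rows of $SZ$ have norm at most $r^{-500}$ outside $U$, and at most $4r^2$ on $U$.

**Step 2 (Errors cannot concentrate).** For every $M$ and every representation (6),
$$\|f\|_1\le r(nu+\|\nu\|_1)\quad\text{whenever }\#\{i:f_i>u\}\le n/r^2,\tag{7}$$
$$\sum_{i\in U}f_i\le2r^{-500}\|f\|_1+r\|\nu\|_1.\tag{8}$$

**Step 3 (Approximate rigidity).** If a field satisfies $\sum_i|g_i|\le n$ and $\|\mathcal Rg\|_1\le nr^{-400}$, then some rotation field is within $r^{-3}$ of it at all but $n/(2r^2)$ points.

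These steps imply the theorem as follows. Choose the representation (6) that minimizes $\|f\|_1$, and put $\mathcal E=\|\nu\|_1+(\mathbf 1^\top H\mathbf 1)_+/n$. We have
$$\langle S,Q\rangle+2\sum_i\langle(SZ)_i,h_i\rangle=\langle S,H\rangle=-\langle W,H\rangle+p\mathbf 1^\top H\mathbf 1.$$
Step 1 and (8) therefore give
$$\operatorname{tr}Q\le r^4\mathcal E+r^{-497}\|f\|_1.$$

Suppose that $\mathcal E<r^{-501}\|f\|_1$. Then $\operatorname{tr}Q\le2r^{-497}\|f\|_1$. On an edge, (6) reads
$$s_{ij}(\mathcal Rg)_{ij}=H_{ij}-Q_{ij}+\tfrac12t_{ij}(Q_{ii}+Q_{jj}),$$
so $\|\mathcal Rg\|_1\le r^{-495}\|f\|_1$.

Let $\bar f=\|f\|_1/n$. Apply Step 3 to $g/(\sqrt r\bar f)$ and subtract the corresponding rotation field from $g$. By Markov's inequality for the $Q_{ii}$, the new values $f_i'$ are at most $2r^{-3}\bar f$ at all but $n/r^2$ points. Now (7) gives $\|f'\|_1<\|f\|_1$, contradicting minimality.

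Thus $\|f\|_1\le r^{501}\mathcal E$. By (6), $\|H\|_1\le3n\sqrt r\|f\|_1$, and (3) follows.

The rest of this appendix establishes the three steps.

### A.1 Local Structure

In this subsection we consider the graph induced on any fixed set $V$ of at least $(1-\varepsilon/10)n$ indices. At a vertex $i$, let $E^i$ be the matrix with rows $e_{ij}$, $j\sim i$. Let $\Gamma^i=E^i(E^i)^\top$, and let $\Pi^i$ be the orthogonal projection onto $\ker\Gamma^i$. Call $i$ *regular* if:

- its degree lies in $[(2+\varepsilon/2)r,\,3r]$;
- $\Gamma^i$ has rank $d$, with nonzero eigenvalues in $[1/10,10]$;
- every diagonal entry of $\Pi^i$ is at least $\frac12+\frac{\varepsilon}{20}$.

**Lemma 4 (Stars).** *There is $c_1>0$ such that, except with probability $e^{-cr}$, a given vertex $i$ is regular and has the following property. If $T$ omits at most $c_1r$ neighbours of $i$, then for all $g\perp z_i$ and $a\in\mathbb R$,*
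$$\max_{j\in T}|\langle g+az_i,z_j\rangle|\ge c\big(|g|/\sqrt r+\tau|a|\big).$$

*Proof.* Chernoff's bound controls the degree $q$. Given $q$ and the $t_{ij}$, the matrix $E^i$ is a $q\times d$ standard Gaussian matrix with normalized rows. For any fixed $\delta>0$, all the normalizing factors are $(1\pm\delta)/\sqrt d$, except with probability $e^{-cr}$.

The singular values of the Gaussian matrix lie within $\sqrt d+u$ of $\sqrt q$, except with probability $2e^{-u^2/2}$ [8]. This gives the eigenvalue bounds. Its leverage scores have law $\mathrm{Beta}(d/2,(q-d)/2)$, with mean $d/q\le\frac12-\frac{\varepsilon}{10}$, and they concentrate exponentially. Normalizing the rows changes them by factors $1+O(\delta)$. The leverage scores of $E^i$ are the numbers $1-\Pi^i_{jj}$, so regularity follows.

For a fixed $T$ with $|T|\ge1.9r$, put $b=(t_{ij}/s_{ij})_{j\in T}$. Projecting the Gaussian submatrix onto $b^\perp$ gives a $(|T|-1)\times d$ Gaussian matrix. Its least singular value is at least $\sqrt d/4$, except with probability $2e^{-d/200}$. For small $c_1$ we may take a union bound over $T$. For small $\delta$ we obtain $|E^i_Tg+ab|\ge|g|/5$. Also $|a||b|\le|E^i_Tg+ab|+\sqrt{10}|g|$ and $|b|\ge\tau\sqrt{|T|}$. These inequalities give the claim. ∎

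An *ideal tree* has a uniform root. Each vertex $x$ has a $\mathrm{Poisson}(|V|p)$ number of children, which are independent and uniform on $\{x':x'\sim x\}$. Given the shape of the tree and the inner products along its edges, the matrices $\Gamma^i$ are independent Gram matrices of independent uniform directions. In particular, all vertices up to depth $O(\log r)$ are regular, except with probability $e^{-cr}$.

**Lemma 5 (Tree coupling).** *The balls of radius $O(\log r)$ around $O(\log r)$ given vertices, together with their positions, can be coupled with independent ideal trees so that they agree with probability $1-n^{-1+o(1)}$.*

*Proof.* Explore the balls breadth first. In both models we may assume that $n^{o(1)}$ vertices are met and that all pairs of them are nearly orthogonal.

When a vertex is processed, the unseen points are independent and uniform outside the neighbourhoods of the vertices processed earlier. Those neighbourhoods have total measure $n^{-1+o(1)}$. By (4), they meet the current neighbourhood in measure $n^{-2+o(1)}$. Poisson approximation shows that the new neighbours are within total variation $n^{-1+o(1)}$ of the ideal children.

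In the ideal forest, again by (4), a new vertex is adjacent to a given earlier vertex other than its parent with probability $n^{-1+o(1)}$. Summing these errors proves the lemma. ∎

### A.2 Matrices with Independent Columns

The diagonal of the certificate will be of order $r\tau\asymp\sqrt{r\log n}$. We need noise bounds of smaller order.

**Lemma 6 (Spectral bound).** *Let $\varphi_1,\dots,\varphi_m$, $m\le n$, and $\varphi$ be random elements of $L^2(\sigma)$. Put $\mathcal C=\mathbb E\,\varphi\otimes\varphi$ and $\ell=2\lceil\log r\rceil$. Assume:*

1. *$\|\mathcal C\|\le Cp^2/r$.*
2. *Any $\ell$ of the $\varphi_i$ are within total variation $n^{-1/2}$ of independent copies of $\varphi$.*
3. *Always $\|\varphi_i\|^2\le\Lambda p$. For $i\ne i'$, we have $|\langle\varphi_i,\varphi_{i'}\rangle|\le r^2p^2$ except with probability $2e^{-\frac12\log^2n}$. The same bounds hold for independent copies of $\varphi$.*

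*Take at most $n$ further independent uniform points $x_j$. Form the matrix $(\varphi_i(x_j))_{ij}$ and replace every column of squared norm above $10r$ by zero. The expected operator norm of the result is $o(r\tau)$, uniformly over such families.*

*Proof.* Let $\mathcal K$ be the Gram matrix of the $\varphi_i$ with its diagonal removed. Expand $\operatorname{tr}\mathcal K^\ell$ over $\ell$-tuples of indices. At most $\ell^2n^{\ell-1}$ tuples have a repeated index. For the others, use assumption 2 and the fact that the cyclic product for independent copies has mean $\operatorname{tr}\mathcal C^\ell$. This gives
$$\mathbb E\operatorname{tr}\mathcal K^\ell\le n^\ell\operatorname{tr}\mathcal C^\ell+3n^{-1/2}(nr^2p^2)^\ell+C\ell n^\ell e^{-\frac12\log^2n}.$$
By (1), the last two terms are at most $p^\ell$. Assumption 3 gives $\operatorname{tr}\mathcal C^2\le2r^4p^4$. The first term is therefore at most $n^\ell\|\mathcal C\|^{\ell-2}\operatorname{tr}\mathcal C^2\le(Cp)^\ell r^7$. Hence $\mathbb E\|\mathcal K\|\le Cp$, and the full Gram matrix has expected norm at most $2\Lambda p$.

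Given the $\varphi_i$, the columns are independent, and the second moment matrix of each is dominated by this Gram matrix. The matrix Chernoff bound [19, Theorem 5.1.1] says that independent positive semidefinite matrices $Y_j$, of size at most $n$ and norm at most $R$, satisfy
$$\mathbb E\Big\|\sum_jY_j\Big\|\le\frac{e^\theta-1}{\theta}\Big\|\sum_j\mathbb EY_j\Big\|+\frac{R\log n}{\theta}\qquad(\theta>0).$$
Take $R=10r$ and $e^\theta=\log n/\Lambda\to\infty$. The expected squared norm is $O(r\log n/\theta)=o(r^2\tau^2)$. ∎

**Lemma 7 (Expansion).** *Let $\theta_1=\mathbb E[t\mid x\sim x']$. W.h.p.,*
$$\|A-p\mathbf 1\mathbf 1^\top-p\theta_1rZZ^\top\|=o(r\tau).$$
*Moreover, uniformly over sets $T$ with $|T|\le n/r^2$, only $o(\tau^2)|T|$ vertices have at least $c_1r$ neighbours in $T$.*

*Proof.* Put $\varphi_i(x)=1_{x\sim z_i}-p-p\theta_1r\langle z_i,x\rangle$. This removes the harmonics of degrees $0$ and $1$. By (5), $\|\mathcal C\|\le(Cp\tau^2)^2\le p^2/r$. The $\varphi_i$ are independent, and (4) gives assumption 3.

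The matrix $(\varphi_i(z_j))_{i\ne j}$ is four times the average of its restrictions to $J^c\times J$, over uniformly random sets $J$. Apply Lemma 6 to each restriction. A column is truncated with probability at most $e^{-cr}$, and the omitted diagonal is $O(pr)$. This proves the first claim.

W.h.p. $\|Z\|^2\le2n/r$. For $|T|\le n/r^2$ it follows that
$$|A1_T|\le o(r\tau)\sqrt{|T|}+p|T|\sqrt n+2p\tau r\|Z\||T|=o(r\tau)\sqrt{|T|}.$$
Markov's inequality gives the second claim. ∎

### A.3 Approximate Certificate

We seek edge weights $\omega$ of mean about $1$ with $\sum_j\omega_{ij}e_{ij}\approx0$ at almost every vertex. Such weights are the equilibrium stresses of rigidity theory [7], and they are the dual variables of maximum variance unfolding [18]. The use of an inexact certificate follows Gross [10].

At a regular vertex $i$, define
$$B^i=\Pi^i\operatorname{diag}(\Pi^i)^{-1}-I.$$
This matrix has zero diagonal, and
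$$(E^i)^\top(I+B^i)=0.\tag{9}$$
Since $\sum_{l\ne j}(\Pi^i_{jl})^2=\Pi^i_{jj}(1-\Pi^i_{jj})\le\frac14$, every row and column of $B^i$ has norm at most $1/(1+\varepsilon/10)<1$. This is where the threshold $2r$ enters.

We also need polynomial approximations. At any vertex, let $\Pi_D=(I-\Gamma/10)^D$, and let $B_D$ have zero diagonal and entries
$$(B_D)_{jl}=(\Pi_D)_{jl}\sum_{a=0}^{D-1}\big(1-(\Pi_D)_{ll}\big)^a\qquad(j\ne l).$$
At a regular vertex, $\|B_D-B\|\le C(0.99)^D$. Fix $\rho<1$ and $D_0$ so that, at regular vertices, all rows and columns of $B$ and of $B_D$, $D\ge D_0$, have norm at most $\rho$.

For each $D$, define messages along directed edges by
$$\mu^0_{i\to j}=1,\qquad\mu^{m+1}_{i\to j}=\sum_{l\sim i}(B_D^i)_{jl}\,\mu^m_{l\to i}.$$
Let $X^D_{ij}=\sum_{m=1}^D\mu^m_{i\to j}$ on edges, and let $X^D$ be zero elsewhere. Put $\Xi^{D_0}=X^{D_0}$ and $\Xi^D=X^D-X^{D-1}$ for $D>D_0$. We stop at $L=\lceil C_1\log r\rceil$, where $C_1$ is a large constant.

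**Messages on a tree.** Consider an ideal tree whose relevant vertices are regular. Give each non-root vertex an independent uniform sign, and use it to flip the direction pointing to that vertex in its parent's Gram matrix. This preserves regularity and the joint law of the Gram matrices. Let $\pi_l$ be the product of the signs on the path from the root to $l$. The $\pi_l$ are again independent uniform signs.

Conditionally on everything else, a message with $m\ge1$ between the root and its child $j$, in either direction, has the form
$$\pi_j\sum_{l\ne j}b_l\pi_l.\tag{10}$$
Here $b_l$ is a product of entries of the matrices $B_D$ along the path starting at $l$. The row bounds give $|b|\le\rho^m$ for $\mu^m$, and hence $|b|\le C$ for $X^D$. Replacing the factors of each product one at a time gives
$$|b|\le\eta_D:=Ce^{-cD}\qquad\text{for }\Xi^D.\tag{11}$$
Messages into the root involve disjoint subtrees, so they are conditionally independent.

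**Lemma 8 (Decoupling).** *There is a random matrix $\bar X$ supported on edges such that $\mathbb E\|\bar X\|=o(r\tau)$ and $n^{-1}\mathbb E\|X^L-\bar X\|_1$ is negligible.*

*Proof.* Fix $D_0\le D\le L$. For $J\subseteq[n]$, define a matrix $\Xi^{D,J}$ supported on $J^c\times J$ as follows. Its $j$-th column is the $j$-th column of $\Xi^D$ computed in the graph on $J^c\cup\{j\}$.

*Reduction to independent columns.* An entry of $\Xi^D$, computed in an induced subgraph, is a polynomial of degree at most $q=3D^3$ in the indicators of the retained vertices. Let $J$ contain each index independently with probability $\beta$. Then $\beta^{-1}\mathbb E_J\Xi^{D,J}$ is a matrix polynomial in $\beta$ of degree at most $q$, and its value at $0$ is $\Xi^D$.

Interpolate at the $q+1$ Chebyshev extremal points $\beta_a$ of the interval $[\varepsilon/(20q^2),\varepsilon/20]$. The Lagrange coefficients for evaluation at $0$ alternate in sign. Their absolute values therefore sum to $T_q\big(\frac{q^2+1}{q^2-1}\big)\le C$, where $T_q$ is the Chebyshev polynomial. Thus
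$$\Xi^D=\sum_a\lambda_a\,\mathbb E_{J\sim\beta_a}\Xi^{D,J},\qquad\sum_a|\lambda_a|\le CD^6.\tag{12}$$

*A fixed set $J$.* Suppose $|J|\le\varepsilon n/10$. In the graph on $J^c$, attach an artificial leaf to $i$ in direction $e$. Let $F_i(e)$ be the entry of $\Xi^D/\eta_D$ from $i$ to this leaf, clipped to $[-\sqrt\Lambda,\sqrt\Lambda]$. Put
$$\varphi_i(x)=1_{x\sim z_i}F_i(e_{z_ix}).$$
Define $F$ and $\varphi$ in the same way at the root $z$ of an ideal tree. Assumptions 2 and 3 of Lemma 6 follow from Lemma 5 and (4).

For assumption 1, note that $F$ is odd and that, given $z$, its law is invariant under orthogonal maps of $z^\perp$. By Schur's lemma, its second moment operator is scalar on each space of spherical harmonics. It vanishes on the constants. Its trace is at most $2$, by (11) with the leaf as root. Every other space of harmonics has dimension at least $d$, so the operator has norm at most $2/d$. This is the multiplicity argument familiar from quasirandom groups [11].

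For $\psi\in L^2(\sigma)$ we have $\langle\varphi,\psi\rangle=p\,\mathbb E_e[F(e)\,\mathbb E_t\psi(tz+se)]$, where $t$ is conditioned to lie in $[\tau,2\tau]$. Jensen's inequality now gives
$$\mathbb E\langle\varphi,\psi\rangle^2\le2p^2\|\psi\|^2/d.$$
So Lemma 6 applies with the points $z_j$, $j\in J$. Let $\bar\Xi^{D,J}$ be $\eta_D$ times the truncated matrix of that lemma. Its expected norm is $\eta_D\,o(r\tau)$.

*The truncation error.* Fix $j\in J$, and apply Lemma 5 at $j$ in the graph on $J^c\cup\{j\}$. On a tree, $j$ acts as an artificial leaf for each of its neighbours. By (10) and (11), the nonzero entries of column $j$ of $\Xi^{D,J}/\eta_D$ are at most $3r$ independent Rademacher sums $\zeta$ of variance at most $1$. Each satisfies $\mathbb Ee^{\zeta^2/4}\le\sqrt2$. Except with negligible probability, no entry is clipped and the squared column norm is at most $10r$. The $j$-th columns of $\Xi^{D,J}$ and $\bar\Xi^{D,J}$ then agree.

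On the remaining event, the columns have $\ell_1$ norm $r^{O(L)}$ if all vertices are regular. Otherwise they have $\ell_1$ norm at most $n^{O(L^3)}=e^{o(r)}$, and this case has probability $e^{-cr}$. Hence $n^{-1}\mathbb E\|\Xi^{D,J}-\bar\Xi^{D,J}\|_1$ is negligible. Sets with $|J|>\varepsilon n/10$ have total probability $e^{-cn}$, and for them we put $\bar\Xi^{D,J}=0$.

Substitute $\bar\Xi^{D,J}$ in (12) and sum over $D$ to define $\bar X$. The lemma follows because $\sum_DD^6\eta_D<\infty$. ∎

**Proof of Step 1.** Put $\omega^\circ=A+X^L+(X^L)^\top$. Fix $i$, and let $\mu^m_{\rm in}=(\mu^m_{j\to i})_j$, with the messages computed using $B_L$. Then
$$(\omega^\circ_{ij})_j=\sum_{m=0}^{L-1}(I+B^i_L)\mu^m_{\rm in}+\mu^L_{\rm in}.$$
By Lemma 5, (10) and Hoeffding's inequality, $|\mu^m_{\rm in}|\le\rho^m\sqrt{3r\Lambda}$ for all $m\le L$, except with negligible probability. For large $C_1$, (9) then gives
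$$\Big|\sum_j\omega^\circ_{ij}e_{ij}\Big|\le C\sqrt{r\Lambda}\,\big((0.99)^L+\rho^L\big)\le r^{-501}.\tag{13}$$

By (10), the sum $\sum_j(X^L_{ij}+X^L_{ji})t_{ij}/s_{ij}$ is a Rademacher chaos of degree two with standard deviation $O(\tau\sqrt r)$. Such a chaos has exponential tails. Except with negligible probability it is $O(\tau\sqrt r\Lambda)=o(r\tau)$, so
$$\sum_j\omega^\circ_{ij}t_{ij}/s_{ij}\ge\tfrac32r\tau.\tag{14}$$

Now put $\omega=A+\bar X+\bar X^\top$ and $W_{ij}=\omega_{ij}/s_{ij}$. Let $U$ consist of the vertices where (13) or (14) fails, or where $\sum_j|\omega_{ij}-\omega^\circ_{ij}|>r^{-501}$. By Lemma 8 and Markov's inequality, w.h.p. $|U|/n$ is negligible and $\|\bar X\|=o(r\tau)$. In particular $|W_{ij}|\le r$.

Set $\Delta_{ii}=\sum_jW_{ij}t_{ij}$ outside $U$, and $\Delta_{ii}=r\tau$ on $U$. Then $\Delta\succeq r\tau I$.

The rows of $\omega$ have $\ell_1$ norm at most $3r+2\sqrt{3r}\|\bar X\|\le r^{3/2}\tau$. Therefore $\|W-\omega\|\le Cr^{3/2}\tau^3=o(r\tau)$. By Lemma 7, $Z^\top v=0$ implies
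$$v^\top Sv\ge(1-o(1))r\tau|v|^2\ge|v|^2.$$

Outside $U$ we have $(SZ)_i=-\sum_j\omega_{ij}e_{ij}+p\sum_jz_j$. W.h.p. $|\sum_jz_j|\le n^{2/3}$, so this row has norm at most $r^{-500}$. On $U$, the bound $4r^2$ follows from $|W_{ij}|\le r$. ∎

### A.4 Errors Cannot Concentrate

**Proof of Step 2.** Suppose that $\nu_i\le u$, and that $f_j\le u$ for all but at most $c_1r$ neighbours $j$ of $i$. For the neighbours with $f_j\le u$, (6) and $|Q_{ij}|\le\sqrt{Q_{ii}Q_{jj}}$ give
$$|\langle h_i,z_j\rangle|\le u+\sqrt r\,u+\sqrt{f_iu}/\tau.$$
By Lemma 4, the left side is at least $cf_i$ for one of them. Since $\sqrt r\le\tau^{-2}$, it follows that $f_i\le Ku$, where $K=C/\tau^2\le r/3$.

Let $N(u)=\#\{i:f_i>u\}$. If $N(u)\le n/r^2$, Lemma 7 shows that for all $v\ge u$,
$$N(Kv)\le\frac{N(v)}{2K}+\#\{i:\nu_i>v\}.$$
Put $I(u)=\sum_i(f_i-u)_+$. Integrating over $v\ge u$ gives
$$I(Ku)\le\tfrac12I(u)+K\|\nu\|_1.\tag{15}$$
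Together with $I(u)\le nKu+I(Ku)$ and $\|f\|_1\le nu+I(u)$, this proves (7).

For (8), start from $u=r^2\|f\|_1/n$ and apply (15) $m=\lceil500\log_2r\rceil$ times. This gives
$$\sum_{i\in U}f_i\le|U|K^mu+2^{-m}\|f\|_1+2K\|\nu\|_1.$$
The first term is a negligible multiple of $\|f\|_1$, which proves (8). ∎

### A.5 Approximate Rigidity

We first prove rigidity on the whole sphere. Below, $\mathbb E_\sim$ is the expectation over a random pair conditioned on $x\sim x'$.

**Lemma 9 (Population rigidity).** *Let $N$ be a subset of the sphere with $\sigma(N)\le r^{-6}$, and let $\phi$ be a bounded measurable field outside $N$. There are a set $N^*\supseteq N$ with $\sigma(N^*)\le2\sigma(N)$ and a skew-symmetric $\Theta$ such that*
$$\int_{x\notin N^*}|\phi(x)-\Theta x|^2\,d\sigma\le r\,\mathbb E_\sim\big[(\mathcal R\phi)^2_{xx'}\,1_{x,x'\notin N}\big].$$

*Proof.* First let $\psi$ be a field of unit $L^2$ norm that is orthogonal to all rotation fields. Put $F(x)=\psi(x)x^\top$, and expand $F$ in spherical harmonics. Then
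$$\Phi(t):=\mathbb E\big[\langle\psi(x),x'\rangle\langle\psi(x'),x\rangle\mid t\big]=\sum_\ell a_\ell P_\ell(t),\qquad\sum_\ell|a_\ell|\le1.$$
The matrix $\mathbb EF$ is symmetric, so $a_0=\operatorname{tr}\big((\mathbb EF)^2\big)\ge0$.

By Cauchy–Schwarz, $|\Phi(t)|\le1/d$ for every $t$. By (5), the quadratic $a_0+a_1P_1+a_2P_2$ is therefore $O(1/r)$ on $|t|\le r^{-1/3}$. Hence $a_1=O(r^{-2/3})$ and $a_2=O(r^{-1/3})$. Since $\tau=o(r^{-1/3})$, we get $\Phi(t)\ge-o(1/r)$ on $[\tau,2\tau]$. For every field $\psi$ orthogonal to the rotation fields, it follows that
$$\mathbb E_\sim(\mathcal R\psi)^2\ge(2-o(1))\|\psi\|^2/r.\tag{16}$$

Let $\mathcal T$ be the operator that averages over neighbours. By (5), it has norm $O(\tau)$ on functions of mean zero. Define an increasing sequence of sets by $N_0=N$ and $N_{j+1}=N\cup\{\mathcal T1_{N_j}>1/20\}$. By induction and Chebyshev's inequality,
$$\sigma(N_{j+1})\le\sigma(N)+C\tau^2\sigma(N_j)\le2\sigma(N).$$
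The union $N^*$ satisfies $\mathcal T1_{N^*}\le1/20$ outside $N^*$.

Choose $\Theta$ by least squares outside $N^*$. Then $\psi=(\phi-\Theta x)1_{x\notin N^*}$ is orthogonal to the rotation fields. A uniform direction satisfies $\mathbb E\langle v,e\rangle^4\le3|v|^4/d^2$. By Cauchy–Schwarz, pairs with exactly one end in $N^*$ contribute at most $2\sqrt{3/20}\,\|\psi\|^2/d\le0.8\|\psi\|^2/r$ to (16). On pairs with both ends outside $N^*$, $\mathcal R\psi=\mathcal R\phi$. The lemma follows. ∎

To prove Step 3, we show that fields of small strain have a small net, and then test each member of the net on reserved points. Related ideas appear in the rigidity theory of Erdős–Rényi graphs: adding random edges in [13], and passing to infinite frameworks in [16].

**Proof of Step 3.** Reserve two disjoint sets $V_1,V_2$ of $m=\lfloor n/r^3\rfloor$ indices each. Let $V_0$ be the rest, and let $\mathcal R_0$ be the strain map of the graph on $V_0$.

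*Few small singular values.* Let $\mathcal P$ be the spectral projection of $\mathcal R_0^\top\mathcal R_0$ for $[0,r^{-200}]$. Take a vertex $i$ whose ball of radius $L+1$ is a tree of regular vertices, and a unit vector $\xi\perp z_i$, regarded as a field supported at $i$.

Choose weights on the edges at $i$ with $\sum_jw_{ij}e_{ij}=\xi$ and $\sum_jw_{ij}^2\le10$. Extend them outwards to depth $L$: if $l$ has parent $j$ and child $l'$, put $w_{ll'}=B^l_{l'j}w_{lj}$. The column bounds give $|w|\le C$. By (9), the field $\mathcal R_0^\top w-\xi$ is supported at depth $L$, and its norm is at most $C\rho^L\le r^{-100}$. Hence $|\mathcal P\xi|\le Cr^{-100}$.

By Lemmas 4 and 5, w.h.p. this applies at all but $\sqrt n$ vertices. Summing over an orthonormal basis gives
$$\operatorname{rank}\mathcal P\le Cnr^{-199}+r\sqrt n\le nr^{-100}.$$

*A net.* Let $g$ satisfy the hypotheses of Step 3. Obtain $\hat g$ from $g|_{V_0}$ by setting to zero the values of norm above $r^{100}$. There are at most $nr^{-100}$ of these. The strain of $\hat g$ is at most $r^{-300}$ outside a set $\mathcal F$ of at most $4nr^{-99}$ edges.

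Delete the rows in $\mathcal F$ from $\mathcal R_0$. By interlacing, the singular values at most $r^{-100}$, counting the kernel, now correspond to a subspace of dimension at most $5nr^{-99}$. The field $\hat g$ has norm at most $r^{100}\sqrt n$ and lies within $r^{-199}\sqrt n$ of this subspace.

For every possible $\mathcal F$, take an $r^{-199}\sqrt n$-net of the ball of radius $r^{100}\sqrt n$ in its subspace. The union $\mathcal N$ of these nets depends only on the points of $V_0$, and
$$\log|\mathcal N|\le Cnr^{-99}\log r\le nr^{-98}.$$
Some $\tilde g\in\mathcal N$ satisfies $|g_i-\tilde g_i|\le r^{-100}$ at all but $2nr^{-100}$ vertices of $V_0$. Call those vertices exceptional.

*Extension to the sphere.* Fix $\tilde g\in\mathcal N$. Call a point $x$ *compatible* if both of the following hold:

- $\sum_{i\in V_0,\,z_i\sim x}e_{xz_i}e_{xz_i}^\top\succeq\frac1{10}I$ on $x^\perp$;
- some vector in $x^\perp$ of norm at most $r^{10}$, together with $\tilde g$, gives strain at most $2r^{-100}$ in absolute value on every edge from $x$ to $V_0$.

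Let $\phi(x)$ be the shortest such vector. Call a pair $x\sim x'$ *violated* if both points are compatible and $|(\mathcal R\phi)_{xx'}|>r^{-98}$.

Suppose $\tilde g$ approximates $g$ as above. By Lemma 4, w.h.p. every reserved point meets the first condition. All but $nr^{-98}$ reserved points have no exceptional neighbour and no edge on which $|\mathcal Rg|>r^{-100}$. Such a point $z_j$ is compatible if $|g_j|\le r^{10}$. If it is compatible, the first condition gives $|g_j-\phi(z_j)|\le r^{-99}$. Consequently:

(a) at most $2nr^{-10}$ reserved points are incompatible;

(b) the violated pairs of reserved points contain no matching of size greater than $nr^{-98}$.

*From the sample to the population.* Condition on $V_0$ and fix $\tilde g\in\mathcal N$. If the incompatible set has measure above $r^{-6}$, Chernoff's bound shows that (a) has probability at most $\exp(-cnr^{-9})$.

Suppose next that a random adjacent pair is violated with probability at least $b=r^{-40}$. Expose the points of $V_1$ one at a time. Whenever possible, assign to the new point a set of its violated partners of measure $pb/4$, disjoint from the sets assigned earlier. The assigned sets have total measure at most $mpb/4\le b/4$. The unassigned violated partners of a new point therefore have expected measure at least $3pb/4$, and their measure never exceeds $p$. So each attempt succeeds with probability at least $b/2$. At least $mb/4$ sets are assigned, except with probability $e^{-cmb}$.

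Now expose $V_2$. Until half of the assigned sets have been hit, each point hits a new one with probability at least $mpb^2/32$. Since $m^2pb^2\asymp nr^{-85}$, statement (b) has probability at most $\exp(-cnr^{-85})$.

Both bounds permit a union bound over $\mathcal N$. W.h.p., every $\tilde g$ satisfying (a) and (b) therefore has an incompatible set of measure at most $r^{-6}$ and a violation probability at most $r^{-40}$.

*Conclusion.* Apply Lemma 9 with $N$ the incompatible set. Its right side is at most $r(r^{-196}+4r^{20}r^{-40})\le r^{-18}$. Thus, outside a set $N'$ of measure at most $3r^{-6}$, every point is compatible and $|\phi(x)-\Theta x|\le r^{-6}$.

Let $\deg(x)$ count the neighbours of $x$ in $V_0$. W.h.p. $\int(\deg(x)-3r)_+\,d\sigma\le e^{-cr}$. Hence
$$\sum_{i\in V_0}\Pr(x\in N'\mid x\sim z_i)=\frac1p\int_{N'}\deg(x)\,d\sigma\le Cnr^{-6}.$$
If the $i$-th summand is at most $\frac12$, compatibility gives $|\langle\tilde g_i-\Theta z_i,e\rangle|\le2r^{-6}$ for at least half of all directions $e$. Then $|\tilde g_i-\Theta z_i|\le Cr^{-11/2}$.

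It follows that $|g_i-\Theta z_i|\le r^{-3}$ at all but $2m+Cnr^{-6}\le n/(2r^2)$ points. ∎

All three steps are now established, and the proof of Theorem 1 is complete.

## Appendix B Lower Bounds

**Proof of Theorem 2.** Choose a threshold above which each point has $(2-\varepsilon/2)r$ inner products in expectation. W.h.p., every point has between $k$ and $(2-\varepsilon/4)r$ inner products above it. Then $\Omega$ contains at most
$$(1-\varepsilon/8)nr<n(r-1)-\binom r2$$
unordered pairs.

Fix any pattern with this few pairs, and consider the map sending $Z\in(S^{r-1})^n$ to its inner products on the pattern. This map is analytic, so it has maximal rank on an open set of full measure. By the constant rank theorem, its fibres there are manifolds of dimension greater than $\binom r2=\dim O(r)$.

Among the configurations that produce this pattern, an estimator is correct on at most one $O(r)$-orbit in each fibre. That orbit is a null subset of the fibre. By Fubini's theorem in local coordinates, the estimator is correct on a null set. There are finitely many patterns, and a randomized estimator is handled by conditioning on its randomness. ∎

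**Proof of Theorem 3.** Put $k_0=r\log n/100$, and choose $\tau'$ with $n\Pr(t\ge\tau')=4k_0$. Join $i$ and $j$ when $G_{ij}\ge\tau'$. Again $r\tau'^2=(2+o(1))\log n$, and the argument for (4) applies. A first moment count shows that w.h.p. each vertex lies in at most one triangle, and any two vertices have at most two common neighbours.

Let $T$ have zero diagonal and entries $T_{ij}=(G_{ij}-\tau')_+$. W.h.p. these entries are at most $2\tau'$. The density of $t$ gives
$$\Pr(t\ge\tau'+u)\le e^{-(r-3)\tau'u}\Pr(t\ge\tau').$$
Therefore
$$\mathbb E\sum_jT_{ij}^2\le\frac{8k_0}{(r-3)^2\tau'^2}=0.04+o(1).$$
Given $z_i$, the summands are independent. By Bernstein's inequality for the summands truncated at $4\tau'^2$, w.h.p. all these sums are at most $0.1$.

We use a squaring construction like the one used for cuts in graphs with few triangles [5]. Let $T'$ be the restriction of $T^2$ to the edges. The triangle bound gives $\|T'\|=O(\tau'^2)$. Let $\Delta'$ be diagonal, with $\Delta'_{ii}=\frac34-\tau'-\sum_jT_{ij}^2\ge0.6$, and put
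$$M=\tau'\mathbf 1\mathbf 1^\top+\big(\tfrac12I+T\big)^2-T'+\Delta'.$$
Then $M\succeq\frac12I$, its diagonal entries equal $1$, and $M_{ij}=G_{ij}$ on every edge.

On non-edges, $M_{ij}\le\tau'+8\tau'^2$. Since $r\tau'^3\to0$, we have $n\Pr(t>\tau'+8\tau'^2)=(4-o(1))k_0$. So w.h.p. every row of $G$ has at least $k_0$ off-diagonal entries above this level. The $k$ largest off-diagonal entries of each row are therefore the same in $M$ and in $G$. ∎
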